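# A Short Proof of Exactness and Finite Convergence for $k$-Submodular Interdiction under Distributional Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Bansal proved that a decomposition algorithm solves the Distributionally Risk-Receptive $k$-Submodular Interdiction Problem (DRR $k$-SIP) to global optimality in finitely many iterations. We give a short, self-contained proof of this theorem. We hold the defender's responses fixed and switch on the attacks one at a time. Each switch lowers every admissible expectation by at most the corresponding cut coefficient, so it lowers their minimum by no more than that. This proves the cutting plane directly, without auxiliary inequalities for $k$-submodular functions or separate cuts for the scenarios. The results for the deterministic, risk-neutral, and distributionally robust (DRO) problems follow from it. The defender's objective need not be monotone.

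# 1 Introduction

In a $k$-submodular interdiction problem, a defender assigns at most one of $k$ types to each item of a ground set, for example a sensor type to each site, and collects a $k$-submodular reward. An attacker moves first and tries to block some of the assignments. The reward and the success of the attacks are random, and their distribution is known only to lie in an ambiguity set. A risk-receptive attacker minimizes the smallest expected reward over this set, whereas a robust attacker minimizes the largest.

Park and Bansal [1] introduced these models and solved them by cutting planes. Their main theorem [1, Theorem 7] says that their algorithm is exact and finite for DRR $k$-SIP, provided that a linear function can be optimized over the ambiguity set in finitely many steps. The substance of the theorem is the validity of the cuts. This is less immediate than in the robust case: a fixed distribution bounds a minimum of expectations from above, while a cut must bound it from below.

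## 1.1 Contributions and Organization of the Paper

We prove this theorem for the same algorithm, cuts, and ambiguity sets. (One misplaced factor in the printed cut has to be moved; see Remark 2.) In [1], validity is reached in four steps:

1. An inequality of Yu and Küçükyavuz [2] for monotone $k$-submodular functions is quoted.
2. A deterministic cut is derived from it.
3. That cut is transferred to each scenario.
4. The scenario cuts are averaged under a distribution that is extremal at the point being tested, and this distribution is then eliminated from the constant term and from each coefficient.

We replace these steps by a single estimate, for the effect of one additional attack on a defender who does not re-optimize. A bound on such a difference passes unchanged through a minimum, so the ambiguity set needs no separate treatment. The only fact used about the reward is one instance of the inequality that defines $k$-submodularity.

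Switching on the attacks in a suitable order also gives the stronger, order-dependent cuts, for which [1] has a second proof. Thus one argument yields all five families of inequalities in [1, Theorems 1–5]. The termination argument is the classical one, and we claim no novelty for it.

Section 2 reviews earlier work, and Section 3 sets up the problems. Section 4 states the inequalities and the algorithm and then proves the theorems. Section 5 concludes.

# 2 Literature Review

This section records where the ingredients come from. None of the results cited here is invoked in our proofs.

## 2.1 Inequalities for $k$-Submodular Functions

Nemhauser et al. [3] bounded the difference between two values of a submodular function by sums of marginal gains. Huber and Kolmogorov [4] introduced $k$-submodular functions, and Ward and Živný [5] characterized them by diminishing returns together with pairwise monotonicity. Yu and Küçükyavuz [2, Lemma 3.3] extended the bounds of [3] to two solutions that may assign different types to the same item. This is the inequality quoted in [1].

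## 2.2 Cutting Planes for Interdiction Games

Fischetti et al. [6] studied interdiction cuts for a defender with a linear objective whose feasible solutions stay feasible when items are deleted. Tanınmış and Sinnl [7, Theorems 1 and 2] extended these cuts to deterministic games with a monotone submodular objective. They obtained a basic cut from [3], and an order-dependent cut by comparing two telescoping sums. The two kinds of coefficients below are theirs. The idea of deleting the interdicted items from an old response appears in [1, 6, 7].

Kang and Bansal [8] studied risk-receptive network interdiction. In [9, Theorem 1] they gave a general rule for combining scenario cuts by optimizing each coefficient over the ambiguity set. Our Theorem 1 could also be obtained in two stages, by first proving scenario cuts as in [1, 7] and then proving that rule. Our contribution is a direct proof that needs neither stage.

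Changing one coordinate at a time, and the fact that a minimum inherits a common bound on differences, are standard devices, familiar for instance from the method of bounded differences [10]. Finite termination from valid and tight cuts at binary points is the argument behind the integer L-shaped method of Laporte and Louveaux [11].

# 3 $k$-Submodular Interdiction Problems: Definitions and Formulations

Let $N=\{1,\dots,n\}$ and $E=\{1,\dots,k\}\times N$.

**Definition 1** (Assignments). We identify a tuple $(S_1,\dots,S_k)$ of pairwise disjoint subsets of $N$ with the set $S=\{(q,i): i\in S_q\}\subseteq E$. The family of these sets is $\mathbb X(N,k)$.

**Definition 2** ($k$-Submodular Function). For $S,T\in\mathbb X(N,k)$, let $S\sqcup T$ be obtained from $S\cup T$ by discarding every pair whose item occurs there with two different types. A function $f:\mathbb X(N,k)\to\mathbb R$ is *$k$-submodular* if
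$$f(S)+f(T)\ge f(S\cap T)+f(S\sqcup T)\qquad\text{for all } S,T\in\mathbb X(N,k).$$

**Definition 3** (Marginal Gain). If $e\notin T$ and $T\cup\{e\}\in\mathbb X(N,k)$, put $\rho_e(T)=f(T\cup\{e\})-f(T)$.

For such $e$ and $T$, Definition 2 with $S=C\cup\{e\}$ gives the diminishing returns property
$$\rho_e(T)\le\rho_e(C)\qquad\text{for all } C\subseteq T. \tag{1}$$

## 3.1 Formulations for DRR and DRO $k$-SIPs

The attacker chooses $\mathbf x$ from a nonempty set $\mathcal X\subseteq\{0,1\}^E$. The defender chooses from a nonempty family $\mathcal F\subseteq\mathbb X(N,k)$ that is closed under taking subsets.

Each scenario $\omega$ in a finite set $\Omega$ has a $k$-submodular reward $f^\omega$, with marginal gains $\rho^\omega_e$, and a vector $\xi^\omega\in\{0,1\}^E$ recording which attacks would succeed. The interdicted pairs and the defender's optimal reward are
$$I^\omega(\mathbf x)=\{e\in E:\xi^\omega_e x_e=1\},\qquad
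Q_\omega(\mathbf x)=\max\{f^\omega(S): S\in\mathcal F,\ S\cap I^\omega(\mathbf x)=\emptyset\}. \tag{2}$$

Let $\mathfrak P$ be a nonempty set of distributions $P=\{p_\omega\}_{\omega\in\Omega}$. As in [1], extrema of linear functions over $\mathfrak P$ are taken to be attained. Convexity is not assumed.

**DRR $k$-SIP**
$$\min_{\mathbf x\in\mathcal X}\Phi_R(\mathbf x),\qquad \Phi_R(\mathbf x)=\min_{P\in\mathfrak P}\sum_{\omega\in\Omega}p_\omega Q_\omega(\mathbf x). \tag{3}$$

**DRO $k$-SIP**
$$\min_{\mathbf x\in\mathcal X}\Phi_A(\mathbf x),\qquad \Phi_A(\mathbf x)=\max_{P\in\mathfrak P}\sum_{\omega\in\Omega}p_\omega Q_\omega(\mathbf x). \tag{4}$$

The risk-neutral problem is the case $|\mathfrak P|=1$. The deterministic problem has a single scenario, in which all attacks succeed.

**Remark 1.** The model of [1] is the case in which $\mathcal X$ is defined by the attacker's budgets, $\mathcal F=\{S:|S_q|\le D_q\text{ for all }q\}$, and $\xi^\omega_{(q,i)}=\xi^\omega_i$.

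# 4 Valid Inequalities, Algorithm, and Proofs

We state the inequalities in Section 4.1 and the main theorem in Section 4.2. The proofs are collected in Section 4.3.

## 4.1 Valid Inequalities

Fix $\hat{\mathbf x}\in\mathcal X$ and, for each $\omega$, an optimal solution $\hat S^\omega$ of (2) at $\hat{\mathbf x}$. Fix any linear order on $E$, and put
$$a^\omega_e=\begin{cases}\rho^\omega_e(C^\omega_e)&\text{if } e\in\hat S^\omega\text{ and }\xi^\omega_e=1,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$
Here $C^\omega_e=\emptyset$ for the *basic* coefficients, and $C^\omega_e=\{e'\in\hat S^\omega:e'<e\}$ for the *ordered* coefficients. The theorems hold for either choice. By (1), the ordered choice gives inequalities at least as strong as the basic one.

**Theorem 1.** *Let $c_e=\max_{P\in\mathfrak P}\sum_{\omega}p_\omega a^\omega_e$. Then, for all $\mathbf x\in\mathcal X$,*
$$\Phi_R(\mathbf x)\ge\Phi_R(\hat{\mathbf x})-\sum_{e\in E}c_e x_e, \tag{6}$$
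*with equality at $\mathbf x=\hat{\mathbf x}$.*

**Theorem 2.** *Let $\{\hat p_\omega\}\in\mathfrak P$ attain $\Phi_A(\hat{\mathbf x})$. Then, for all $\mathbf x\in\mathcal X$,*
$$\Phi_A(\mathbf x)\ge\Phi_A(\hat{\mathbf x})-\sum_{e\in E}\sum_{\omega\in\Omega}\hat p_\omega a^\omega_e x_e, \tag{7}$$
*with equality at $\mathbf x=\hat{\mathbf x}$. Here each scenario may use its own order on $E$.*

These statements contain the inequalities of [1] as shown below. The orders used in [1] list the pairs of type 1 first, then those of type 2, and so on. The equality claims give [1, Observation 6].

| Result in [1] | Obtained from |
|---|---|
| Theorem 1 | (6), basic coefficients, deterministic case |
| Theorem 2 | (6), ordered coefficients, deterministic case |
| Theorem 3 | (7), ordered coefficients, a single distribution |
| Theorem 4 | (6), basic coefficients |
| Theorem 5 | (7), ordered coefficients |

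**Remark 2.** Let $\hat y^\omega_{q,i}$ be the indicator of $i\in\hat S^\omega_q$. In the notation of [1], the basic coefficient in (6) is
$$\max_{P\in\mathfrak P}\sum_{\omega\in\Omega}p_\omega\,\rho^\omega_{q,i}(\emptyset)\,\hat y^\omega_{q,i}\,\xi^\omega_i .$$
In [1, (12)], the factor $\xi^\omega_i$ is printed outside the sum, where its index $\omega$ is unbound. We put it inside, where it stands in [1, (24d)].

Neither value of an outside factor would work. Take $k=n=1$, unit budgets, $f^\omega(S)=|S|$, and an attack that succeeds with probability $1/2$, so that $\Phi_R(x)=1-x/2$. With the outside factor $0$, the cut at $\hat x=0$ is the false inequality $\Phi_R(x)\ge1$. With the outside factor $1$, the two possible cuts have right-hand sides $1-x$ and $(1-x)/2$. Both vanish at $x=1$, so the lower bound never reaches the optimum $1/2$.

## 4.2 Decomposition Algorithm

The *distribution separation problem* is to minimize $\sum_\omega p_\omega v_\omega$ over $P\in\mathfrak P$ for a given $v\in\mathbb R^\Omega$. As in [1], it is used both to evaluate $\Phi_R$ and, after a change of sign, to compute the coefficients $c_e$. With basic coefficients, the following is Algorithm 1 of [1].

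---

**Algorithm 1** (Park and Bansal [1]), with tolerance $\epsilon\ge0$

1. Choose $\mathbf x^1\in\mathcal X$. Set $L=1$, $\theta^{lb}=-\infty$, and $\theta^{ub}=\infty$.
2. While $\theta^{ub}-\theta^{lb}>\epsilon$:
   - (a) Solve (2) at $\mathbf x^L$ for every $\omega$, and compute $\Phi_R(\mathbf x^L)$.
   - (b) If $\Phi_R(\mathbf x^L)<\theta^{ub}$, set $\theta^{ub}=\Phi_R(\mathbf x^L)$ and $\mathbf x^*=\mathbf x^L$.
   - (c) Let $\ell_L(\mathbf x)$ be the right-hand side of (6) for $\hat{\mathbf x}=\mathbf x^L$.
   - (d) Solve the master problem $\min_{\mathbf x\in\mathcal X}\max_{j\le L}\ell_j(\mathbf x)$. Let $\theta^{lb}$ be its value and $\mathbf x^{L+1}$ a minimizer. Increase $L$ by one.
3. Return $\mathbf x^*$ and $\theta^{ub}$.

---

**Theorem 3** (Main theorem; [1, Theorem 7]). *Suppose that the distribution separation problem can be solved in finitely many steps. Then Algorithm 1 stops after at most $|\mathcal X|$ iterations, each of them finite, and*
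$$\theta^{ub}=\Phi_R(\mathbf x^*)\le\min_{\mathbf x\in\mathcal X}\Phi_R(\mathbf x)+\epsilon .$$
*In particular, for $\epsilon=0$ it returns a globally optimal solution of DRR $k$-SIP. The same holds for DRO $k$-SIP, with $\Phi_A$ and (7) in place of $\Phi_R$ and (6).*

## 4.3 Proofs of Theorems 1–3

Below, "falls by at most $c$" means that the old value minus the new value is at most $c$. No sign is assumed for either quantity.

**Proof of Theorem 1.** For $\mathbf z\in\{0,1\}^E$, let the defender keep whatever survives of the responses to $\hat{\mathbf x}$:
$$G(\mathbf z)=\min_{P\in\mathfrak P}\sum_{\omega\in\Omega}p_\omega f^\omega\big(\hat S^\omega\setminus I^\omega(\mathbf z)\big). \tag{8}$$
Then $G(\mathbf 0)=\Phi_R(\hat{\mathbf x})$. Also $G(\mathbf x)\le\Phi_R(\mathbf x)$, because the surviving sets are feasible in (2).

Pass from $\mathbf 0$ to $\mathbf x$ by switching on the coordinates $e$ with $x_e=1$ one at a time, largest first. If $e\in\hat S^\omega$ and $\xi^\omega_e=1$, the switch deletes $e$ in scenario $\omega$ and leaves a set $T\supseteq C^\omega_e$, since no smaller pair has been deleted yet. By (1), $f^\omega$ falls by $\rho^\omega_e(T)\le a^\omega_e$. In every other scenario nothing changes and $a^\omega_e=0$. Hence each expectation in (8) falls by at most $c_e$, and so does their minimum. Adding over the switches,
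$$\Phi_R(\mathbf x)\ge G(\mathbf x)\ge G(\mathbf 0)-\sum_{e\in E}c_ex_e,$$
which is (6).

If $\hat x_e=1$, feasibility of $\hat S^\omega$ rules out the first case of (5) in every scenario, so $c_e=0$. Thus (6) is an equality at $\hat{\mathbf x}$. $\square$

**Proof of Theorem 2.** Apply Theorem 1 with the point mass at $\omega$ as the only distribution, using the order chosen for $\omega$. It gives $Q_\omega(\mathbf x)\ge Q_\omega(\hat{\mathbf x})-\sum_e a^\omega_ex_e$. Average with the weights $\hat p_\omega$, and use $\Phi_A(\mathbf x)\ge\sum_\omega\hat p_\omega Q_\omega(\mathbf x)$. All these inequalities are equalities at $\hat{\mathbf x}$. $\square$

**Proof of Theorem 3.** An iteration consists of optimizations over the finite sets $\mathcal F$ and $\mathcal X$ and at most $kn+1$ separation problems, so it is finite.

If $\mathbf x^{L+1}=\mathbf x^j$ for some $j\le L$, the equality in Theorem 1 gives
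$$\theta^{lb}\ge\ell_j(\mathbf x^j)=\Phi_R(\mathbf x^j)\ge\theta^{ub},$$
and the algorithm stops. So it performs at most $|\mathcal X|$ iterations.

By (6), every $\ell_j$ is at most $\Phi_R$ on $\mathcal X$. At termination, therefore,
$$\Phi_R(\mathbf x^*)=\theta^{ub}\le\theta^{lb}+\epsilon\le\min_{\mathbf x\in\mathcal X}\Phi_R(\mathbf x)+\epsilon .$$
For DRO $k$-SIP, use Theorem 2 in place of Theorem 1. $\square$

**Remark 3.** The responses must be held fixed, because the one-switch bound is false for $\Phi_R$ itself. All coordinates in the support of $\hat{\mathbf x}$ have $c_e=0$, yet $\Phi_R(\hat{\mathbf x})$ can be smaller than $\Phi_R(\mathbf 0)$. The path from $\mathbf 0$ to $\mathbf x$ need not stay in $\mathcal X$, since $G$ is defined on the whole cube.

# 5 Conclusion

The coefficients in the risk-receptive cut of Park and Bansal bound the damage that one more attack can do to a fixed collection of defender responses. This observation proves the cut in one step, and exactness and finite convergence of their algorithm follow. The deterministic, risk-neutral, and robust cuts are then special cases or averages of special cases. The proof uses only diminishing returns and the closure of the defender's feasible family under deletion, so it also covers non-monotone rewards and matroid or knapsack constraints with nonnegative weights.

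# References

Theorem and equation numbers refer to the arXiv versions where these are listed.

[1] S. Park and M. Bansal. $k$-Submodular interdiction problems under distributional risk-receptiveness and robustness: Application to machine learning. arXiv:2406.13023 (2024), in the version bearing this title.

[2] Q. Yu and S. Küçükyavuz. An exact cutting plane method for $k$-submodular function maximization. *Discrete Optimization* 42 (2021). arXiv:2008.00988.

[3] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14 (1978), 265–294.

[4] A. Huber and V. Kolmogorov. Towards minimizing $k$-submodular functions. In *Combinatorial Optimization (ISCO 2012)*, LNCS 7422, Springer (2012), 451–462.

[5] J. Ward and S. Živný. Maximizing $k$-submodular functions and beyond. *ACM Transactions on Algorithms* 12(4) (2016).

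[6] M. Fischetti, I. Ljubić, M. Monaci, and M. Sinnl. Interdiction games and monotonicity, with application to knapsack problems. *INFORMS Journal on Computing* 31 (2019), 390–410.

[7] K. Tanınmış and M. Sinnl. A branch-and-cut algorithm for submodular interdiction games. *INFORMS Journal on Computing* 34 (2022). arXiv:2103.15788.

[8] S. Kang and M. Bansal. Distributionally risk-receptive and risk-averse network interdiction problems with general ambiguity set. *Networks* 81 (2023).

[9] S. Kang and M. Bansal. Distributionally risk-receptive and robust multistage stochastic integer programs and interdiction models. *Mathematical Programming* (2025), doi:10.1007/s10107-024-02192-y. arXiv:2406.05256.

[10] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics, 1989*, Cambridge University Press (1989), 148–188.

[11] G. Laporte and F. V. Louveaux. The integer L-shaped method for stochastic integer programs with complete recourse. *Operations Research Letters* 13 (1993), 133–142.
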